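# A Square-Root Law for Data-to-Readout Interfaces with Inputs on Both Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of gates crossing a data-to-readout interface bounds its operator Schmidt rank $r$, and hence the number of features it exposes. We study the converse: how many crossings does a model of rank $r$ need when local operations and ancillas are free? With a blank readout, $\lceil\log_2 r\rceil$ suffice. When the readout register carries an unknown quantum state, the answer is exponentially larger. Measuring a bounded observable of rank $r$ on one copy of the input, to error $1/6$, takes $\sqrt r$ crossings in the worst case, up to a logarithmic factor. The same law holds for approximately implementing unitaries within a small fixed distance of rank $r$. Unitaries of exact rank $r$ have exact circuits with $O(\sqrt r\log r)$ crossings, and an explicit one needs $\Omega(r^{1/3})$. The analogue of the log-rank conjecture for bipartite unitaries is therefore false, although its optimal exponent remains open. All lower bounds allow arbitrary shared entanglement and two-way interaction. They follow from a new level-one Fourier inequality for interactive quantum circuits.

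## 1 Introduction

A projected quantum learner sees its data only through a measured subsystem. Anonymous (2026) describe this restriction by the *data-to-readout interface*, the part of the circuit joining an encoding register $A$ to a readout register $B$. They show that the feature dimension is at most $r^2$, where $r$ is the operator Schmidt rank of the entangler, and that $b$ two-qubit crossings give $r\le 4^b$. Narrow interfaces thus produce statistically small models.

A circuit designer needs the reverse implication. The model is given, and the crossings are the resource to be minimized. If $B$ starts blank, the reverse implication is easy. It is less clear when $B$ holds quantum data, or a state left by an earlier layer that the interface must accept. This leads to our question:

*Does a model with few features always have a narrow interface?*

We show that it does not, and determine the worst-case cost. Theorem 1 treats predictors, described by bounded observables on $AB$. Every predictor of Schmidt rank $r$ can be read out to error $1/6$ with $O(\sqrt r\log r)$ crossings, and some need $\Omega(\sqrt r)$. Narrower interfaces lose signal in proportion to their width.

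Theorem 2 treats entanglers. The square-root law holds again for approximate Schmidt rank. For exact rank we prove the upper bound $O(\sqrt r\log r)$ and the lower bound $\Omega(r^{1/3})$. The hard gate is a normalized sum of $r$ anticommuting Pauli strings on $2r$ qubits. It can create at most $\log_2r$ ebits, so bounds based on the entanglement it generates cannot detect its cost.

The lower bounds rest on Theorem 3. We follow the coherence of the data register through the circuit, and use a variational formula to turn small changes of coherence into small changes of explicit operators. Each crossing then contributes a limited amount to the part of the circuit that is linear in the data bits.

## 2 Preliminaries

**Operators.** All registers are finite-dimensional. The Schmidt rank $\mathrm{SR}(G)$ is the least $r$ with $G=\sum_{j\le r}A_j\otimes B_j$. We write $\mathrm{SR}_\varepsilon(G)$ for the least Schmidt rank within operator-norm distance $\varepsilon$ of $G$. The normalized trace is $\tau$, and $\|G\|_2=\tau(G^\dagger G)^{1/2}$. Entropy $S$ and relative entropy $D$ use natural logarithms.

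**Interface circuits.** A circuit of *width* $b$ is a unitary $W$ on $AA'BB'$. It consists of arbitrary unitaries on $AA'$ or on $BB'$, together with $b$ two-qubit gates between the ancilla registers $A'$ and $B'$. The ancillas start in a unit vector $\omega$. The circuit is *unassisted* if $\omega=|0\rangle|0\rangle$, and *assisted* if $\omega$ is arbitrary. By purification, the model includes local measurements, noise and adaptivity, provided that the schedule of crossings is fixed and each classical bit sent counts as a crossing.

A circuit *implements $U$ with error $\delta$* if, after the ancillas are discarded, half the diamond distance from its channel to that of $U$ is at most $\delta$. If it ends by measuring $Z_{\rm out}$ on a qubit of $B'$, its *readout observable* is
$$G_W=\langle\omega|W^\dagger Z_{\rm out}W|\omega\rangle .$$
The mean outcome on input $\rho$ is then $\mathrm{Tr}[G_W\rho]$. A *block* of $W$ is any operator $\langle\omega'|W|\omega\rangle$ on $AB$ with $\|\omega\|,\|\omega'\|\le1$.

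**Related work.** The standard lower bounds on the cost of a bipartite unitary are its logarithmic Schmidt rank, Schmidt strength and entangling power (Nielsen et al., 2003; Wakakuwa et al., 2015). None exceeds $\log_2r$. That many ebits suffice at rank two (Cohen and Yu, 2013) and for Clifford unitaries (see Matsui et al., 2026). Chen and Yu (2016) gave an $O(r)$ bound for permutation unitaries, and asked whether the entanglement cost at rank three is bounded at all. Styliaris et al. (2025) implement low-rank unitaries by amplitude amplification, at a cost governed by a condition number. We know of no earlier lower bound for unitaries of exact rank $r$ that is superpolynomial in $\log r$.

For Boolean matrices, the corresponding question is the log-rank conjecture (Lovász and Saks, 1988), where the best lower bound is quadratic in $\log r$ (Pabbaraju, 2026). Its approximate version is false both classically (Chattopadhyay et al., 2019) and quantumly (Sinha and de Wolf, 2019; Anshu et al., 2019). Those results yield a diagonal observable of rank $r$ that needs $\Omega(r^{1/12})$ crossings, which is the best earlier bound we know for the problem in Theorem 1. Gál and Syed (2021) proved an $O(\sqrt r\log r)$ quantum upper bound for Boolean functions of approximate rank $r$. Our upper bounds extend theirs to quantum inputs. Our lower bounds use a quantum input on $B$ and do not settle either Boolean question.

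Level-one Fourier bounds are known for classical interactive protocols (Girish et al., 2023) and one-way quantum messages (Ben-Aroya et al., 2008). Random-sign arguments also give lower bounds for programmable processors, another one-way model (Kubicki et al., 2019).

## 3 Interface Width and Schmidt Rank

Suppose first that $B$ starts in $|0\rangle$ and that $U=\sum_{j\le r}A_j\otimes B_j$. The output on $B$ lies in the span of the $r$ vectors $B_j|0\rangle$. The encoder can produce it locally in compressed form and transfer it with $\lceil\log_2r\rceil$ SWAP gates. In the rest of the paper the state of $B$ is unknown, and $r\ge2$. Proofs are in Appendices A to D.

### 3.1 Predictors and Measurement Cost

We allow a readout to reproduce its target at a reduced gain $\beta$.

**Theorem 1 (Square-root law for predictors).** *Let $0<\beta\le1$.*

*(a) For every Hermitian $G$ with $\|G\|\le1$ and $\mathrm{SR}(G)\le r$, some unassisted circuit of width $O((1+\beta\sqrt r)\log r)$ has $\|G_W-\beta G\|\le\beta^3/6$.*

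*(b) There is a Hermitian $G_r$, independent of $\beta$, with $\|G_r\|\le1$ and $\mathrm{SR}(G_r)\le r$, such that every assisted width-$b$ circuit with $\|G_W-\beta G_r\|\le\beta/6$ satisfies*
$$2b+1\ge\frac{\beta\sqrt r}{4320}.$$
*Here $A$ has $r$ qubits and $\log_2\dim B\le13r^3$.*

The hard predictor has the form $f(x,\sigma)=\sum_{i\le r}x_i\,\mathrm{Tr}[B_i\sigma]$, with classical data $x\in\{\pm1\}^r$ and quantum data $\sigma$. It has $r$ features and a one-qubit output.

The gain measures the cost of a narrow interface in shots. An outcome must be divided by $\beta$ to estimate the prediction. At width $b$, the resulting estimator for $G_r$ has second moment $\Omega(r/(b+1)^2)$. This statement concerns circuits that receive one copy of the input per run.

### 3.2 Entanglers

Let $Z_i$ be the Pauli $Z$ operator on qubit $i$ of $A$. On an $r$-qubit register $B$, let $\gamma_i=Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(r-i)}$. The $\gamma_i$ anticommute, so
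$$U_r=\frac1{\sqrt r}\sum_{i=1}^rZ_i\otimes\gamma_i$$
is a unitary of Schmidt rank $r$.

**Theorem 2 (Width of low-rank entanglers).**

*(a) If $U$ is unitary and $\mathrm{SR}_\varepsilon(U)\le r$ with $0\le\varepsilon\le1/4$, then an unassisted circuit of width $O(\sqrt r\log r)$ implements $U$ with error $4\varepsilon$.*

*(b) For $0<\varepsilon\le10^{-3}$, there is a unitary with $\mathrm{SR}_\varepsilon(U)\le r$ such that every assisted implementation with error $4\varepsilon$ has*
$$b+1\ge\sqrt{\varepsilon(r-1)}/1200 .$$

*(c) Every assisted implementation of $U_r$ with error $\delta<1$ has*
$$b+1\ge(1-\delta)^{2/3}\,r^{1/3}/10 .$$

For fixed $\varepsilon$, parts (a) and (b) match up to the logarithm. At $\varepsilon=0$, part (a) is exact and independent of the register dimensions. Teleporting its crossings answers the question of Chen and Yu (2016) for every rank. Part (c) rules out every bound polynomial in $\log r$, even for controlled unitaries.

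### 3.3 A Level-One Inequality for Interactive Circuits

Let $M_1,\dots,M_n$ be real symmetric unitaries on $\mathbb C^d$ with $\tau(M_iM_j)=\delta_{ij}$. For an $n$-qubit register $A$ and $B=\mathbb C^d$, put
$$H_M=\frac1{\sqrt n}\sum_{i=1}^nZ_i\otimes M_i,\qquad\text{so that }\|H_M\|_2=1 .$$

**Definition.** The family is *$(K,\Lambda)$-hidden* if the following holds for every register $C$, with $R=\mathbb C^d$. Whenever a state $\rho$ on $CR$ satisfies $\rho\preceq K\,\sigma\otimes I/d$ for some state $\sigma$, all Hermitian $h_i$ on $C$ with $\|h_i\|\le3$ obey
$$\sum_i\langle h_i\otimes M_i\rangle_\rho\le\Lambda\Big(1+\sum_i\langle h_i^2\rangle_\rho\Big)^{1/2}.\tag{1}$$

Informally, an observer with $\log_2K$ bits of information about $R$ can predict only about $\Lambda^2$ of the $M_i$.

**Theorem 3 (Level-one inequality).** *If the family is $(2\cdot4^b,\Lambda)$-hidden with $\Lambda\ge1$, then every block $T$ of a width-$b$ circuit satisfies*
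$$|\tau(H_MT)|\le\frac{18\,\Lambda\,(b+1)}{\sqrt n}.$$

Anticommuting operators give $\Lambda=O(\sqrt{b+1})$, which leads to the exponent $1/3$. Operators with no short relations beyond $M_i^2=I$ give $\Lambda=8$ for all $b\le n$, which leads to the exponent $1/2$.

## 4 Conclusion

A small feature dimension does not guarantee a narrow interface once both registers carry input. For bounded predictors, and for entanglers of approximate rank $r$, the worst-case width at the stated accuracies is $\sqrt r$ up to a logarithm.

For unitaries of exact rank, we have located the exponent only between $1/3$ and $1/2$. We also do not know whether the logarithm is necessary. Finally, our lower bounds count classical messages as crossings, so they do not bound the entanglement cost when classical communication is free.

## References

Anonymous. Characterizing projected quantum kernel learning via data-to-readout interfaces. Submitted to ICLR 2027, 2026.

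A. Anshu, N. G. Boddu, and D. Touchette. Quantum log-approximate-rank conjecture is also false. *FOCS*, 2019.

A. Ben-Aroya, O. Regev, and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*, 2008.

D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, and R. D. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. *STOC*, 2014.

A. Chattopadhyay, N. S. Mande, and S. Sherif. The log-approximate-rank conjecture is false. *STOC*, 2019.

L. Chen and L. Yu. Entanglement cost and entangling power of bipartite unitary and permutation operators. *Physical Review A*, 93, 2016.

S. M. Cohen and L. Yu. All unitaries having operator Schmidt rank 2 are controlled unitaries. *Physical Review A*, 87, 2013.

A. Gál and R. Syed. Upper bounds on communication in terms of approximate rank. *CSR*, 2021.

A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

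U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.

U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Mathematical Journal*, 71, 1993.

J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

R. Jain, J. Radhakrishnan, and P. Sen. A lower bound for the bounded round quantum communication complexity of set disjointness. *FOCS*, 2003.

H. Kosaki. Relative entropy of states: a variational expression. *Journal of Operator Theory*, 16, 1986.

A. M. Kubicki, C. Palazuelos, and D. Pérez-García. Resource quantification for the no-programming theorem. *Physical Review Letters*, 122, 2019.

L. Lovász and M. Saks. Lattices, Möbius functions and communication complexity. *FOCS*, 1988.

K. Matsui, J.-Y. Wu, M.-H. Hsieh, and M. Murao. Reducing the entanglement cost of distributed bipartite quantum computation with constant qubit overhead. arXiv:2609.39865, 2026.

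M. A. Nielsen et al. Quantum dynamics as a physical resource. *Physical Review A*, 67, 2003.

T. Oikhberg and G. Pisier. The "maximal" tensor product of operator spaces. *Proceedings of the Edinburgh Mathematical Society*, 42, 1999.

C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.

M. Sinha and R. de Wolf. Exponential separation between quantum communication and logarithm of approximate rank. *FOCS*, 2019.

G. Styliaris, R. Trivedi, and J. I. Cirac. Quantum circuit complexity of matrix-product unitaries. arXiv:2508.08160, 2025.

D. Touchette. Quantum information complexity. *STOC*, 2015.

E. Wakakuwa, A. Soeda, and M. Murao. A coding theorem for bipartite unitaries in distributed quantum computation. arXiv:1505.04352, 2015.

**Organization of the appendices.** Appendix A proves the upper bounds. Appendix B proves Theorem 3. Appendix C constructs two hidden families, and Appendix D derives the lower bounds from them.

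## A Upper-Bound Proofs

### A.1 Block Encoding

The splitting below into a column–row part and a row–column part comes from operator space theory (Oikhberg and Pisier, 1999).

**Lemma 1.** *If $\mathrm{SR}(G)\le r$, $\alpha>0$ and $\alpha\ge2\sqrt r\,\|G\|$, then some circuit of width $\lceil\log_2r\rceil+2$ has $\langle0|W|0\rangle=G/\alpha$.*

*Proof.* We may assume $\|G\|=1$. Let $G\in\mathcal V_A\otimes\mathcal V_B$, where both operator subspaces have dimension at most $r$. A *splitting* is a finite expression
$$G=\sum_jA_j\otimes B_j+\sum_kA_k'\otimes B_k'$$
with factors in these subspaces. Associate with it the operators
$$\Sigma_1=\sum_jA_j^\dagger A_j,\quad\Sigma_2=\sum_jB_jB_j^\dagger,\quad\Sigma_3=\sum_kA_k'A_k'^\dagger,\quad\Sigma_4=\sum_kB_k'^\dagger B_k'.$$
We first find a splitting with $\sum_l\|\Sigma_l\|\le4\sqrt r$.

Fix faithful states $f_1,f_3$ on $A$ and $f_2,f_4$ on $B$, viewed as linear functionals. Choose a basis $(a_i)$ of $\mathcal V_A$ that is orthogonal for both inner products $f_1(a^\dagger a')$ and $f_3(a'a^\dagger)$. Choose a basis $(b_j)$ of $\mathcal V_B$ in the same way. Rescale the bases so that
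$$f_1(a_i^\dagger a_i)=\lambda_i,\quad f_3(a_ia_i^\dagger)=\lambda_i^{-1},\quad f_2(b_jb_j^\dagger)=\mu_j,\quad f_4(b_j^\dagger b_j)=\mu_j^{-1}.$$
Write $G=\sum u_{ij}\,a_i\otimes b_j$. Then
$$\sum|u_{ij}|^2\frac{\lambda_i}{\mu_j}=(f_1\otimes f_4)(G^\dagger G)\le1,\qquad\sum|u_{ij}|^2\frac{\mu_j}{\lambda_i}=(f_3\otimes f_2)(GG^\dagger)\le1 .$$
Averaging the two bounds gives $\sum|u_{ij}|^2\le1$.

Assign the terms with $\lambda_i\mu_j\le1$ to the first sum, and let $s$ be their total weight $\sum|u_{ij}|^2$. In bases orthonormal for $f_1$ and $f_2$, their coefficients are $u_{ij}\sqrt{\lambda_i\mu_j}$. This coefficient matrix has rank at most $r$, so its trace norm is at most $\sqrt{rs}$. Its singular value decomposition rewrites the first sum with $f_1(\Sigma_1)=f_2(\Sigma_2)\le\sqrt{rs}$. Treating the remaining terms with $f_3$ and $f_4$ gives
$$\sum_lf_l(\Sigma_l)\le2\sqrt r\,\big(\sqrt s+\sqrt{1-s}\big)\le2\sqrt{2r}.$$
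For arbitrary states, apply this to $(1-t)f_l+t\tau$ and let $t\to0$. The infimum over splittings obeys the same bound.

The set of attainable tuples $(\Sigma_l)$ is convex, because splittings can be concatenated with square-root weights. The set of tuples of states is compact and convex. The minimax theorem therefore gives $\inf\sum_l\|\Sigma_l\|\le2\sqrt{2r}<4\sqrt r$.

Fix a splitting with $\sum_l\|\Sigma_l\|\le4\sqrt r$. Mixing the $A_j$ by a unitary matrix and the $B_j$ by its complex conjugate preserves the first sum, $\Sigma_1$ and $\Sigma_2$. Since $\dim\mathcal V_A\le r$, we can make all but $r$ of the $A_j$ vanish and drop those terms. Do the same for the second sum. We have
$$\sqrt{\|\Sigma_1\|\|\Sigma_2\|}+\sqrt{\|\Sigma_3\|\|\Sigma_4\|}\le2\sqrt r\le\alpha .$$
After rescaling, we may therefore write
$$G/\alpha=p\sum_{j\le r}A_j\otimes B_j+(1-p)\sum_{k\le r}A'_k\otimes B'_k,$$
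where $0\le p\le1$ and all four $\Sigma_l$ now have norm at most one.

Give each side an index register of $\lceil\log_2r\rceil$ qubits. To obtain the first sum as a block, apply the contraction $\sum_jA_j\otimes|j\rangle\langle0|$ on side $A$, swap the index registers, and apply the contraction $\sum_jB_j\otimes|0\rangle\langle j|$ on side $B$. Each contraction is dilated to a local unitary with its own flag qubit. The second sum uses the same swap with the roles reversed.

Finally, prepare $\sqrt p\,|00\rangle+\sqrt{1-p}\,|11\rangle$ across the cut, control each local unitary on the local half, and undo the preparation. This adds two crossings. ∎

### A.2 Amplification

We use oblivious amplitude amplification (Berry et al., 2014; Gilyén et al., 2019) in the following form. Suppose that $\langle0|W|0\rangle=\sum_j\sin\theta_j\,|u_j\rangle\langle v_j|$ is a singular value decomposition. Let $\mathsf R=2|0\rangle\langle0|-I$ act on the ancillas. For odd $m$, the circuit $W_m=W(-\mathsf RW^\dagger\mathsf RW)^{(m-1)/2}$ satisfies
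$$\langle0|W_m|0\rangle=\sum_j\sin(m\theta_j)\,|u_j\rangle\langle v_j|.\tag{2}$$
The reflection needs one crossing, applied to two local flags that record whether each side's ancillas are zero. With Lemma 1, $W_m$ has width $O(m\log r)$.

*Proof of Theorem 1(a).* Let $m$ be the least odd integer with $m\ge2\beta\sqrt r$, and take $\alpha=m/\beta$. The block (2) is $q(G)$, where $q(y)=\sin(m\arcsin(y/\alpha))$.

For $0\le y\le1$, the angle $m\arcsin(y/\alpha)$ lies in $[\beta y,\pi/2]$. Hence $q(y)\ge\sin(\beta y)\ge\beta y-\beta^3/6$. Also $q(y)\le\beta y$, since $\sin m\theta\le m\sin\theta$ on $[0,\pi/2]$. As $q$ is odd, $\|q(G)-\beta G\|\le\beta^3/6$.

The Hadamard test on $W_m$ has readout observable $q(G)$. To run it, copy the control qubit to side $A$ and uncopy it at the end. Perform each controlled crossing on side $B$, between two SWAP gates. The width remains $O(m\log r)$. ∎

*Proof of Theorem 2(a).* Choose $G$ with $\mathrm{SR}(G)\le r$ and $\|G-U\|\le\varepsilon$. Its singular values $s_j$ lie in $[1-\varepsilon,1+\varepsilon]$, so its polar unitary $U_0$ satisfies $\|U_0-U\|\le2\varepsilon$.

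Let $m$ be the least odd integer with $m\ge4\sqrt r$, and put $\alpha=1/\sin(\pi/(2m))$. Then $\alpha\ge2m/\pi\ge2\sqrt r(1+\varepsilon)$, so Lemma 1 applies. On $[0,1+\varepsilon]$, the function $m\arcsin(s/\alpha)$ has derivative at most $\pi/\sqrt3<2$. It equals $\pi/2$ at $s=1$. Therefore $\sin(m\theta_j)\ge\cos2\varepsilon$ in (2), and
$$\big\|W_m|0\rangle-U_0\otimes|0\rangle\big\|\le\sqrt{2-2\cos2\varepsilon}\le2\varepsilon .$$
The isometry $W_m|0\rangle$ is thus within $4\varepsilon$ of $U\otimes|0\rangle$, which bounds the error. ∎

## B Proof of the Level-One Inequality

The coordinate-by-coordinate accounting is in the spirit of quantum information complexity (Jain et al., 2003; Touchette, 2015). We combine it with the variational formula of Kosaki (1986), which we derive in the form needed.

### B.1 Coherence and Filters

Let a register $C$ contain $n$ distinguished qubits $X$, with Pauli $Z$ operators $z_1,\dots,z_n$. Let $\mathcal D_i$ dephase the first $i$ of them. The *coherence deficit* of a state on $C$ is
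$$L(\rho)=n\ln2+S(\rho)-S(\mathcal D_n\rho).$$
For $\lambda>0$, define
$$\mathcal E_{i,\lambda}(V)=\big\langle(I-V)^\dagger(I-V)+\lambda(I-V)(I-V)^\dagger+\lambda\,z_iVV^\dagger z_i\big\rangle_\rho .$$
Let $e_{i,\lambda}(\rho)\ge0$ be its minimum over operators $V$ on $C$ that commute with $z_1,\dots,z_{i-1}$. A small value means that $V$ accepts the state, while $V^\dagger$ rejects it after the phase flip $z_i$.

**Lemma 2.** *With $d\nu=d\lambda/(\lambda(1+\lambda)^2)$,*
$$L(\rho)=\int_0^\infty\sum_{i=1}^ne_{i,\lambda}(\rho)\,d\nu.\tag{3}$$
*There is a choice of minimizer $V_i$, called the* filter, *with $\|V_i\|\le(1+\lambda)/(2\sqrt\lambda)$. Conjugating $\rho$ by a unitary that acts trivially on $X$ conjugates $V_i$ by the same unitary.*

*Proof.* Put $\xi=\mathcal D_{i-1}\rho$ and $\sigma=\xi+z_i\xi z_i=2\mathcal D_i\rho$. For admissible $V$, replacing $\rho$ by $\xi$ does not change $\mathcal E_{i,\lambda}(V)$. Make this replacement and set $N=V/(1+\lambda)$. Expanding both sides gives
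$$J(N):=\mathrm{Tr}[\xi(I-N)^\dagger(I-N)]+\lambda\,\mathrm{Tr}[\sigma NN^\dagger]=\frac\lambda{1+\lambda}+\frac{\mathcal E_{i,\lambda}(V)}{(1+\lambda)^2}.$$
Diagonalize $\xi=\sum p_a|a\rangle\langle a|$ and $\sigma=\sum q_c|c\rangle\langle c|$. With $N_{ca}=\langle c|N|a\rangle$,
$$J(N)=\sum_{a,c}\Big(p_a\big|\langle c|a\rangle-N_{ca}\big|^2+\lambda q_c|N_{ca}|^2\Big).$$
Entrywise minimization shows that an unconstrained minimizer and the minimum are
$$N=\int_0^\infty e^{-\lambda\sigma t}\,\xi\,e^{-\xi t}\,dt,\qquad\min J=\sum_{a:\,p_a>0}\sum_c|\langle c|a\rangle|^2\frac{\lambda p_aq_c}{p_a+\lambda q_c}.$$
This $N$ commutes with $z_1,\dots,z_{i-1}$, so $V_i=(1+\lambda)N$ is admissible. The formula also shows the stated covariance. Since $\xi\preceq\sigma$, Cauchy–Schwarz gives
$$\|N\|^2\le\Big\|\int_0^\infty\sigma e^{-2\lambda\sigma t}dt\Big\|\,\Big\|\int_0^\infty\xi e^{-2\xi t}dt\Big\|\le\frac1{4\lambda}.$$

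For $p,q>0$,
$$\int_0^\infty\Big(\frac{\lambda pq}{p+\lambda q}-\frac{\lambda p}{1+\lambda}\Big)\frac{d\lambda}\lambda=p\ln\frac qp .$$
Pairs with $p_a>0$ and $q_c=0$ have $\langle c|a\rangle=0$, again because $\xi\preceq\sigma$. Hence
$$\int_0^\infty e_{i,\lambda}\,d\nu=\mathrm{Tr}[\xi(\ln\sigma-\ln\xi)]=\ln2+S(\mathcal D_{i-1}\rho)-S(\mathcal D_i\rho).$$
Summing over $i$ proves (3). ∎

**Lemma 3 (Adding a qubit).** *Let $\rho$ be a state on $CQ$, where $Q$ is a qubit. Let $Y_i$ be the difference between the filters of $\rho_C$ and $\rho$, and put $\Delta(\lambda)=\sum_i\big(e_{i,\lambda}(\rho_C)-e_{i,\lambda}(\rho)\big)$. Then*
$$\Delta(\lambda)=\sum_i\big\langle Y_i^\dagger Y_i+\lambda Y_iY_i^\dagger+\lambda z_iY_iY_i^\dagger z_i\big\rangle_\rho\ge0,\tag{4}$$
$$\int_0^\infty\Delta\,d\nu=L(\rho_C)-L(\rho)\le2\ln2.\tag{5}$$

*Proof.* The filter of $\rho_C$, tensored with $I_Q$, is admissible for $\rho$ and has the same value. Expand the quadratic functional about its minimizer on the linear space of admissible operators. The linear term vanishes, which leaves (4). Equation (5) follows from (3), since adding a qubit changes each of the two entropies in $L$ by at most $\ln2$. ∎

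### B.2 Proof of Theorem 3

**Forward and backward states.** Let $T=\langle\omega'|W|\omega\rangle$. By scaling, we may assume both vectors are units. Introduce references $X$ and $R$ for $A$ and $B$, and let $\Phi=\Phi_{XA}\otimes\Phi_{RB}$ be the product of the standard maximally entangled states. From now on $z_i$ acts on $X$ and $M_i$ acts on $R$.

Replace each crossing by three steps: move its $B'$ qubit to side $A$, apply the gate there, and move the qubit back. A *move* changes only the assignment of a qubit to a side. There are $2b$ moves, and all other steps are local unitaries. Index the times by $t=0,\dots,f$. Let $C_t$ consist of $X$ and everything on side $A$ at time $t$.

Evolve $\psi_0=\Phi\otimes\omega$ forward to obtain $\psi_t$. Evolve $\phi_f=\Phi\otimes\omega'$ backward to obtain $\phi_t$. Since $Z_i$ and $M_i$ are symmetric matrices,
$$F:=\sum_i\langle\phi_f|z_iM_i|\psi_f\rangle=\sqrt n\,\tau(H_MT).$$
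Let $\rho_t$ be the average of the marginals of $\psi_t$ and $\phi_t$ on $C_t$.

**Choice of $\lambda$.** The marginals of $\psi_0$ and $\phi_f$ have deficit zero. Local unitaries preserve the deficit. By Lemma 3, adding a qubit does not raise it, and removing one raises it by at most $2\ln2$. There are $b$ removals in either direction of time. So the marginals of $\phi_0$ and $\psi_f$ have deficit at most $2b\ln2$.

The entropy of an equal mixture of two states lies between their average entropy and that average plus $\ln2$. Therefore
$$L(\rho_0),\ L(\rho_f)\le(b+1)\ln2 .$$
Put $E_0=\sum_ie_{i,\lambda}(\rho_0)$ and $E_f=\sum_ie_{i,\lambda}(\rho_f)$. For the $k$th move, let $\Delta_k$ be the quantity in Lemma 3, with $\rho$ the state $\rho_t$ on the larger of the two registers. By (3) and (5),
$$\int_0^\infty\Big(E_0+E_f+\sum_k\Delta_k\Big)d\nu\le(6b+2)\ln2 .$$
The integrand is nonnegative, and the density of $\nu$ is at least $1/18$ on $[1,2]$. We can therefore fix $\lambda\in[1,2]$ with
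$$E_0+E_f+\sum_{k=1}^{2b}\Delta_k\le75(b+1).\tag{6}$$

**The potential.** Let $V_{i,t}$ be the filters of $\rho_t$ at this $\lambda$. They have norm at most $3/2$. Define
$$\Psi_t=\sum_i\langle\phi_t|V_{i,t}^\dagger z_iM_i|\psi_t\rangle .$$
A unitary on side $A$ leaves $\Psi_t$ unchanged, by covariance of the filters. A unitary on side $B$ also leaves it unchanged, because it preserves $\rho_t$ and commutes with every operator in the sum.

**Endpoints.** The state $\psi_0$ contains $\Phi_{RB}$ as a tensor factor, and the vectors $M_i\Phi_{RB}$ are orthonormal. The filters act on the other factors. Hence
$$|\Psi_0|^2\le\Big\|\sum_iM_iV_{i,0}^\dagger z_i\psi_0\Big\|^2=\sum_i\|V_{i,0}^\dagger z_i\psi_0\|^2\le2E_0.\tag{7}$$
The same orthogonality holds for $\phi_f$, and gives
$$|F-\Psi_f|^2\le\Big\|\sum_iM_iz_i(I-V_{i,f})\phi_f\Big\|^2=\sum_i\|(I-V_{i,f})\phi_f\|^2\le2E_f.\tag{8}$$

**One move.** Consider the $k$th move. Write $\psi,\phi$ for the current vectors and $C$ for the larger register. Up to sign, the potential changes by $\sum_i\langle\phi|Y_i^\dagger z_iM_i|\psi\rangle$, where $Y_i$ is as in Lemma 3 and $\|Y_i\|\le3$.

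Add a flag qubit, and put $\Omega=(|0\rangle\psi+|1\rangle\phi)/\sqrt2$. We check that its marginal on the flag, $C$ and $R$ satisfies the hypothesis of (1).

Initially the marginal of $\psi_0$ on $C_0R$ has the form $\sigma\otimes I/d$. A bound $\rho\preceq K\sigma\otimes I/d$ survives local unitaries and removal of a qubit, with a new state $\sigma$. Adding a qubit multiplies $K$ by at most four, because the Pauli twirl gives $\rho\preceq4\,\mathrm{Tr}_Q(\rho)\otimes I_Q/2$. Thus the marginal of $\psi$ satisfies the bound with $K=4^b$. Running backward gives the same for $\phi$. Finally,
$$|\Omega\rangle\langle\Omega|\preceq|0\rangle\langle0|\otimes|\psi\rangle\langle\psi|+|1\rangle\langle1|\otimes|\phi\rangle\langle\phi|,$$
so the marginal of $\Omega$ satisfies it with $K=2\cdot4^b$.

For a phase $\zeta$, define Hermitian operators of norm at most 3 by
$$h_i=\zeta\,|1\rangle\langle0|\otimes Y_i^\dagger z_i+\bar\zeta\,|0\rangle\langle1|\otimes z_iY_i .$$
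They satisfy
$$\langle h_i\otimes M_i\rangle_\Omega=\mathrm{Re}\big(\zeta\langle\phi|Y_i^\dagger z_iM_i|\psi\rangle\big),\qquad\langle h_i^2\rangle_\Omega=\tfrac12\langle z_iY_iY_i^\dagger z_i\rangle_\psi+\tfrac12\langle Y_i^\dagger Y_i\rangle_\phi .$$
Since $\lambda\ge1$, equation (4) gives $\sum_i\langle h_i^2\rangle_\Omega\le\Delta_k$. Choosing $\zeta$ suitably and applying (1), we find that the move changes the potential by at most $\Lambda\sqrt{1+\Delta_k}$ in modulus.

**Summation.** Combine this with (7) and (8), then use Cauchy–Schwarz and (6):
$$|F|\le\sqrt{2E_0}+\sqrt{2E_f}+\Lambda\sum_{k=1}^{2b}\sqrt{1+\Delta_k}\le\Lambda\sqrt{(2b+4)\big(2b+75(b+1)\big)}\le18\Lambda(b+1).\qquad∎$$

## C Hidden Families

### C.1 Anticommuting Operators

**Lemma 4.** *For every $K\ge1$, the family $\gamma_1,\dots,\gamma_n$ is $(K,\sqrt{2\ln K})$-hidden.*

*Proof.* For $J\subseteq[n]$, let $\mathbb E_J$ be the trace-preserving conditional expectation onto the unital algebra generated by $\{\gamma_j:j\in J\}$, extended by the identity map on $C$. It is a unital channel. The ordered monomials in the $\gamma_j$ are orthonormal, so $\mathbb E_J\mathbb E_{J'}=\mathbb E_{J\cap J'}$.

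Put $D_i=D(\mathbb E_{\{i\}}\rho\,\|\,\mathbb E_\emptyset\rho)$. Data processing under $\mathbb E_{\{i\}}$ gives
$$D_i\le D(\mathbb E_{[i]}\rho\,\|\,\mathbb E_{[i-1]}\rho)=S(\mathbb E_{[i-1]}\rho)-S(\mathbb E_{[i]}\rho).$$
Summing over $i$ and using $S(\mathbb E_{[n]}\rho)\ge S(\rho)$, we obtain
$$\sum_iD_i\le D(\rho\,\|\,\rho_C\otimes I/d)\le D(\rho\,\|\,\sigma\otimes I/d)\le\ln K .$$

Now measure $h_i$ and $\gamma_i$. Under $\rho$, let the eigenvalue $y$ of $h_i$ have probability $p_y$, and let $m_y$ be the conditional mean of $\gamma_i$. The statistics under $\mathbb E_{\{i\}}\rho$ are the same. Under $\mathbb E_\emptyset\rho$, the probabilities $p_y$ are unchanged and the conditional means vanish. Data processing and Pinsker's inequality give $D_i\ge\frac12\sum_yp_ym_y^2$. Hence
$$\langle h_i\otimes\gamma_i\rangle=\sum_yp_y\,y\,m_y\le\sqrt{2D_i\langle h_i^2\rangle}.$$
Summing over $i$ with Cauchy–Schwarz proves (1). ∎

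### C.2 Operators without Short Relations

Let $\Gamma$ be the free product of $n$ groups of order two, with generators $s_1,\dots,s_n$. Its geometric representation on $\mathbb Z^n$ is given by $s_ie_i=-e_i$ and $s_ie_j=e_j+2e_i$ for $j\ne i$. The geometric representation of every Coxeter group is faithful (Humphreys, 1990, §5.4).

Each generator has $\ell_1$ operator norm at most 3. A word of length at most $8n$ therefore has entries of modulus at most $3^{8n}$. If it is nontrivial, it remains nontrivial modulo $q=2^{13n}>3^{8n}+1$.

Let $M_i$ be the permutation matrix of left multiplication by $s_i$ on $\mathrm{GL}_n(\mathbb Z/q\mathbb Z)$. These are real symmetric unitaries of dimension $d\le2^{13n^3}$. A product of at most $8n$ of them has normalized trace 1 if the corresponding word is trivial in $\Gamma$, and 0 otherwise. In particular, $\tau(M_iM_j)=\delta_{ij}$.

The first step of the next proof is the free-group estimate of Haagerup and Pisier (1993).

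**Lemma 5.** *For all Hermitian matrices $k_1,\dots,k_n$ of a common size,*
$$\Big\|(\mathrm{id}\otimes\tau)\Big[\Big(\sum_ik_i\otimes M_i\Big)^{8n}\Big]\Big\|\le\Big(4\Big\|\sum_ik_i^2\Big\|\Big)^{4n}.\tag{9}$$
*The family $(M_i)$ is $(K,8)$-hidden for every $K\le2\cdot4^n$.*

*Proof.* Let $\ell_i$ be left multiplication by $s_i$ on $\ell^2(\Gamma)$. Let $\Pi_i$ project onto the reduced words beginning with $s_i$. These projections are mutually orthogonal, and $\ell_i=\Pi_i\ell_i+\ell_i\Pi_i$. Thus $\sum_ik_i\otimes\ell_i=Y+Y^\dagger$, where $Y=\sum_ik_i\otimes\Pi_i\ell_i$ satisfies $Y^\dagger Y\preceq\sum_ik_i^2\otimes I$. It follows that
$$\Big\|\sum_ik_i\otimes\ell_i\Big\|\le2\Big\|\sum_ik_i^2\Big\|^{1/2}.$$
The matrix in (9) equals the compression of $(\sum_ik_i\otimes\ell_i)^{8n}$ to the empty word. This proves (9).

Now take $\rho$, $\sigma$ and $h_i$ as in (1), and define
$$\mu=1+\sum_i\langle h_i^2\rangle_\rho,\qquad\Theta=\Big(\mu I+\sum_ih_i^2\Big)^{1/2},\qquad k_i=\Theta^{-1}h_i\Theta^{-1}.$$
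Since $\Theta^{-2}\preceq\mu^{-1}I$, we have $\sum_ik_i^2\preceq\mu^{-1}I$. The number $w=\langle\Theta^2\rangle_\rho$ lies in $[\mu,2\mu]$, and $\hat\rho=\Theta\rho\Theta/w$ is a state. Moreover,
$$\hat\rho\preceq\frac Kw\,\Theta\sigma\Theta\otimes I/d,\qquad\frac{\mathrm{Tr}[\Theta\sigma\Theta]}w\le\frac{\mu+9n}\mu\le10n .$$
Put $\Xi=\sum_ik_i\otimes M_i$. Jensen's inequality and (9) give
$$\sum_i\langle h_i\otimes M_i\rangle_\rho=w\langle\Xi\rangle_{\hat\rho}\le w\,\langle\Xi^{8n}\rangle_{\hat\rho}^{1/(8n)}\le2\mu\,(10nK)^{1/(8n)}\,\frac2{\sqrt\mu}.$$
Since $10nK\le20n\,4^n\le2^{8n}$, the right side is at most $8\sqrt\mu$. ∎

Write $H=H_M$ for this family. Every block $T$ of a width-$b$ circuit satisfies
$$|\tau(HT)|\le\frac{144(b+1)}{\sqrt n}.\tag{10}$$
For $b\le n$, this follows from Theorem 3 and Lemma 5. For $b>n$, it follows from $|\tau(HT)|\le\|H\|_2\|T\|_2\le1$.

**Lemma 6 (A bounded observable).** *There is a Hermitian $G_n$ with $\mathrm{SR}(G_n)\le n$, $\|G_n\|\le1$ and $\tau(HG_n)\ge1/5$.*

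*Proof.* The diagonal blocks of $H$ are $H(x)=n^{-1/2}\sum_ix_iM_i$ for $x\in\{\pm1\}^n$. By (9), $\tau(H(x)^{8n})\le2^{8n}$. So at most a fraction $2^{-8n}$ of the eigenvalues of $H(x)$ exceed 4 in modulus.

Let $P$ project onto the orthogonal complement of all the corresponding eigenvectors, over all $x$. Then $\tau(I-P)\le2^{-7n}$, and $\|H(x)P\|\le4$ for every $x$. Define
$$G_n=\frac1{4\sqrt n}\sum_iZ_i\otimes PM_iP .$$
The rank and norm bounds follow. Since $\|H\|\le\sqrt n$,
$$\|H-4G_n\|_2\le2\sqrt n\,2^{-7n/2}\le1/5 .$$
As $\|H\|_2=1$, this gives $4\tau(HG_n)\ge4/5$. ∎

## D Lower-Bound Proofs

*Proof of Theorem 1(b).* Take $n=r$ in Lemma 6. The readout observable $G_W$ is a block of $W^\dagger Z_{\rm out}W$, which is a circuit of width $2b$. By (10),
$$\frac\beta{30}=\frac\beta5-\frac\beta6\le\tau(HG_W)\le\frac{144(2b+1)}{\sqrt r}.\qquad∎$$

**Lemma 7.** *If a circuit implements $U$ with error $\delta$, then it has a block $T$ with $\|T-U\|_2\le\delta$.*

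*Proof.* Let $\Phi$ be as in Appendix B. Put $u=U\Phi$ and $\chi=W(\Phi\otimes\omega)$, and let $\rho$ be the marginal of $\chi$ on $XABR$. The ancilla vector $\omega'=(\langle u|\otimes I)\chi$ has norm at most one. The block $T=\langle\omega'|W|\omega\rangle$ satisfies $T\Phi=\rho u$. Therefore
$$\|T-U\|_2=\big\|(\rho-|u\rangle\langle u|)u\big\|\le\tfrac12\big\|\rho-|u\rangle\langle u|\big\|_1\le\delta .$$
The first inequality holds because the operator norm of a traceless Hermitian matrix is at most half its trace norm. ∎

*Proof of Theorem 2(b).* Take $n=r-1$, $\eta=\sqrt{2\varepsilon}$ and $U=e^{i\eta G_n}$. Then $\|U-I-i\eta G_n\|\le\varepsilon$, so $\mathrm{SR}_\varepsilon(U)\le r$. Since $\tau(H)=0$, Lemma 6 gives $|\tau(HU)|\ge\eta/5-\varepsilon$. Lemma 7 and (10) now yield
$$\frac{144(b+1)}{\sqrt n}\ge\frac{\sqrt{2\varepsilon}}5-5\varepsilon\ge0.12\sqrt\varepsilon,$$
where the last step uses $\varepsilon\le10^{-3}$. ∎

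*Proof of Theorem 2(c).* The unitary $U_r$ equals $H_M$ for the family $M_i=\gamma_i$. The block from Lemma 7 satisfies $|\tau(U_rT)|\ge1-\delta$. By Lemma 4, Theorem 3 applies with $\Lambda=\sqrt{2(2b+1)\ln2}$, which lies between $1$ and $\sqrt{3(b+1)}$. Hence
$$(1-\delta)\sqrt r\le18\sqrt3\,(b+1)^{3/2}\le\big(10(b+1)\big)^{3/2}.\qquad∎$$
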